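# A Short Proof of the Error Bound for Sample-wise Adaptive Transfer Learning in High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *S-AdaTrans* estimator of He, Sun, Liu and Li, which estimates a sparse regression vector from one target sample and $K$ weighted source samples. We give a short proof of its error bound, with the original tuning parameters. The original argument establishes curvature jointly in all $K+1$ parameter vectors and controls the remainders by a case analysis. We replace it by one inequality for a single task, whose remainder does not involve the estimated contrast. The only concentration results quoted are Bernstein's inequality and Gaussian concentration. The proof works for every $K$ and removes two hypotheses: the lower bound on the nonzero weights and the smallness condition on the contrasts.

## 1 Introduction

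When a regression has far more features than observations, samples from related problems can supply the missing information. They can also introduce bias, since their coefficients and covariate distributions may differ from those of the target.

He, Sun, Liu and Li [1] control this tradeoff by a weighted fused penalty. Their Theorem 4.1 states that the sample-wise method, *S-AdaTrans*, has squared error of order
$$\kappa_S(w)\frac{s\log p}{N}+\bar h(w)\sqrt{\frac{\log p}{n_T}}.$$
Here $N/\kappa_S(w)$ is an effective sample size and $\bar h(w)$ is a weighted average of the sizes of the contrasts. This is the theorem whose proof they single out as a technical contribution, and it is the one we reprove. Their feature-wise results are logically independent of it and are discussed in Appendix C.2.

The proof in [1] applies restricted convexity and smoothness to every source. This produces remainders containing the squared $\ell_1$ error of every estimated contrast. Absorbing them takes a joint curvature lemma, two tolerance sequences, three cases and two additional hypotheses. We make two changes.

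First, we keep these remainders from arising. The quantity to be bounded from below only decreases if an overly large contrast error is replaced by minus the target error. We may therefore assume that the contrast error is no larger than the target error. This gives a curvature inequality, Lemma A.3, which we apply once, to a single task.

Second, we do not ask every source to behave well. We compare the estimator with the truth shifted by a Lasso fit to pure noise, which makes the contribution of each task nonnegative. It then suffices that half of the weight lies on well-behaved tasks. No union bound over the sources is needed, so the constants are independent of $K$, as [1] asserts.

### 1.1 Related Works

Rates for transfer learning with $\ell_1$-bounded contrasts were obtained in [4, 6]. Joint estimation of the target and the contrasts under score constraints appears in [5]. Fused estimators with a debiasing step are analyzed in [2] and, for several responses, in [7]. Both analyses use a joint curvature bound and impose conditions linking the number of sources to the size of the contrasts. The later paper [3] treats a constrained fused estimator for general M-estimation. We have not been able to consult its proofs, and our comparison is with [1].

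The closest argument to ours is Lemma A.6 of [1]. From it we keep the idea of passing from a source Gram matrix to the target Gram matrix, where the constraint controls the cross term. Viewing a fused objective through the infimal convolution of loss and penalty, which motivates both of our changes, is used by Duan and Wang [8].

The remaining tools are known. The cone argument is the usual one for the Lasso [9]. Lemma A.1 is a standard design bound [10], which we prove by Maurey's sampling method in the manner of Oliveira's transfer principle [11]. Nonexpansiveness of the Lasso residual can be found in [12].

### 1.2 Notation and Organization

We write $[K]=\{1,\dots,K\}$ and $e_j$ for the $j$th coordinate vector. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants depending only on the constant $M$ of Section 2.

Section 2 gives the model, Section 3 the estimator and the theorem, and Section 4 concludes. Appendix A proves the theorem from three lemmas, which are proved in Appendix B. Appendix C contains complements that the proof does not use.

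## 2 Preliminaries

We observe a target sample ($k=0$) and $K$ source samples,
$$y_k=X_k(\beta+\delta_k)+\varepsilon_k,\qquad X_k\in\mathbb R^{n_k\times p},\qquad \delta_0=0.$$
Here $p\ge2$, $n_0=n_T$, and $n_k=n_S\ge n_T$ for $k\in[K]$. The total sample size is $N=n_T+Kn_S$. For given $s\ge1$ and $h_k\ge0$, the parameters satisfy
$$\|\beta\|_0\le s,\qquad \|\delta_k\|_1\le h_k\quad(k\in[K]).$$

We use the two assumptions of [1], with their constants collected into one number $M\ge1$.

**Assumption 2.1.** The rows of $X_0,\dots,X_K$ are independent and centered. Each row $x$ satisfies $\mathbb E\exp(\langle x,z\rangle^2/M^2)\le2$ for all unit vectors $z$. The rows of $X_k$ have covariance $\Sigma_k$, whose eigenvalues lie in $[1/M,M]$.

**Assumption 2.2.** The entries of $\varepsilon_0,\dots,\varepsilon_K$ are independent centered Gaussian variables with variances at most $M^2$. They are independent of the designs.

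## 3 Sample-wise Adaptive Transfer Learning

Fix weights $w_k\ge0$ with $\sum_{k=0}^K n_kw_k/N=1$, and put
$$\kappa=\kappa_S(w)=\sum_{k=0}^K\frac{n_kw_k^2}{N},\qquad \bar h=\bar h(w)=\sum_{k=1}^K\frac{n_kw_k}{N}h_k.$$
With $d_0=0$, the *S-AdaTrans* estimator $(\hat\beta,\hat\delta_1,\dots,\hat\delta_K)$ is any solution of
$$
\begin{aligned}
\min_{b,d_1,\dots,d_K}\ &\frac1N\sum_{k=0}^K w_k\|y_k-X_k(b+d_k)\|_2^2+\lambda_0\sqrt\kappa\,\|b\|_1+\lambda_1\sum_{k=1}^Kw_k\|d_k\|_1\\
\text{s.t. }\ &\frac1{n_T}\|X_0^\top(y_0-X_0b)\|_\infty\le\lambda_T.
\end{aligned}\tag{1}
$$
The tuning parameters are those of [1]:
$$
\lambda_0=c_0\Big[\kappa^{-1/2}\Big(\frac{\bar h^2\log p}{s^2n_T}\Big)^{1/4}+\sqrt{\frac{\log p}{N}}\Big],\quad
\lambda_1=c_0\frac{n_S}{N}\sqrt{\frac{\log p}{n_T}},\quad
\lambda_T=c_1\sqrt{\frac{\log p}{n_T}}.\tag{2}
$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $c_0\ge12M^2$ and $c_1\ge3M^2$ in (2). There are $\eta,C>0$, depending only on $M,c_0,c_1$, with the following property. If $s\log p/n_T\le\eta$, then with probability at least $1-15/p$ problem (1) is feasible and every solution satisfies*
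$$\|\hat\beta-\beta\|_2^2\le C\Big(\kappa_S(w)\frac{s\log p}{N}+\bar h(w)\sqrt{\frac{\log p}{n_T}}\Big).\tag{3}$$

This contains Theorem 4.1 of [1], whose constant $c_\Sigma$ is absorbed in $C$. That theorem also assumes that $K\bar h\sqrt{\log p/n_T}=o(1)$ and that every nonzero weight is at least a fixed constant $\underline w>0$. Neither is needed here. In particular, (3) applies to the weights that minimize its right side, which can be positive but arbitrarily small.

## 4 Conclusion

The rate of *S-AdaTrans* follows from the Lasso cone argument and a curvature inequality for one task. Since the remainder in that inequality involves only the target error, the sole sample size requirement is that of the target-only Lasso. The number of sources, the weights and the contrasts enter only through the two terms of the rate.

# Appendix

## A Proof of Theorem 3.1

Set
$$\rho=\sqrt{\frac{\log p}{n_T}},\qquad \pi_k=\frac{n_kw_k}{N},\qquad \mu=c_0\rho,\qquad\lambda=\lambda_0\sqrt\kappa,\qquad r=\sqrt{\bar h\rho}+\sqrt{\frac{\kappa s\log p}{N}}.$$
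Then $\sum_k\pi_k=1$ and $\sum_k\pi_k^2/n_k=\kappa/N$. By (2),
$$\lambda\sqrt s=c_0r,\qquad \mu\bar h\le c_0r^2,\tag{4}$$
and the objective in (1) equals
$$\sum_{k=0}^K\pi_k\Big\{\frac1{n_k}\|y_k-X_k(b+d_k)\|_2^2+\mu\|d_k\|_1\Big\}+\lambda\|b\|_1.\tag{5}$$
It suffices to bound $\|\hat\beta-\beta\|_2$ by a constant multiple of $r$.

Write $\hat\Sigma_k=X_k^\top X_k/n_k$ and
$$q_k(x)=x^\top\hat\Sigma_kx,\qquad \Phi_k(x)=q_k(x)+\rho^2\|x\|_1^2,\qquad \Phi(x)=\|x\|_2^2+\rho^2\|x\|_1^2.$$
Throughout, $\rho^2\le s\rho^2\le\eta$ with $\eta$ sufficiently small. The first two lemmas control the designs and the noise.

**Lemma A.1.** *There is $L=L(M)\ge1$ such that, for each fixed $k$, with probability at least $1-1/p$,*
$$L^{-1}\Phi(x)\le\Phi_k(x)\le L\Phi(x)\qquad\text{for all }x\in\mathbb R^p.\tag{6}$$

**Lemma A.2.** *For each $k$, let $\varphi_k$ be either the identity on $\mathbb R^{n_k}$ or the Lasso residual map*
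$$\varphi_k(\varepsilon)=\varepsilon-X_kt,\qquad t\in\arg\min_v\big\{n_k^{-1}\|\varepsilon-X_kv\|_2^2+\mu\|v\|_1\big\}.$$
*For any fixed probability vector $\alpha$, with probability at least $1-3/p$,*
$$\Big\|\sum_k\frac{\alpha_k}{n_k}X_k^\top\varphi_k(\varepsilon_k)\Big\|_\infty\le3M^2\Big(\log p\sum_k\frac{\alpha_k^2}{n_k}\Big)^{1/2}.$$

The third lemma is deterministic. Its point is that no term $\|v\|_1^2$ appears.

**Lemma A.3.** *Suppose that (6) holds for tasks $0$ and $k$, and that $\|\hat\Sigma_0u\|_\infty\le2c_1\rho$. Then for every $v\in\mathbb R^p$,*
$$\|u\|_2^2\le L^3q_k(u+v)+4Lc_1\rho\|v\|_1+5L^3\rho^2\|u\|_1^2.\tag{7}$$

We now prove the theorem in three steps.

**Step 1: the event.** For $0\le k\le K$ let
$$F_k(u,v)=n_k^{-1}\|\varepsilon_k-X_k(u+v)\|_2^2+\mu\|v\|_1.$$
Put $t_0=0$. For $k\in[K]$ let $t_k$ minimize $F_k(0,\cdot)$, choosing $t_k=0$ whenever $0$ is a minimizer. For all $k$ let $g_k=2n_k^{-1}X_k^\top(\varepsilon_k-X_kt_k)$. The optimality conditions for $t_k$ are
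$$\|g_k\|_\infty\le\mu,\qquad\langle g_k,t_k\rangle=\mu\|t_k\|_1\qquad(k\in[K]).\tag{8}$$

Call task $k$ *good* if it satisfies (6) and $\|X_k^\top\varepsilon_k/n_k\|_\infty\le3M^2\rho$. Since $6M^2\rho\le\mu/2$, a good task has $t_k=0$ and $\|g_k\|_\infty\le\mu/2$. Each task is good with probability at least $1-4/p$, by Lemma A.1 and by Lemma A.2 with the identity map and $\alpha$ concentrated at $k$.

With probability at least $1-15/p$, the following all hold:

1. the target task is good;
2. the good tasks have total $\pi$-weight at least $1/2$;
3. $\|\sum_k\pi_kg_k\|_\infty\le6M^2\sqrt{\kappa\log p/N}\le\lambda/2$.

Indeed, the first fails with probability at most $4/p$. The expected weight of the tasks that are not good is at most $4/p$, so by Markov's inequality the second fails with probability at most $8/p$. The third fails with probability at most $3/p$, by Lemma A.2 with $\alpha=\pi$. The rest of the proof is deterministic on this event.

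**Step 2: the basic inequality.** Since the target is good, $\beta$ is feasible in (1). For any solution put $u=\hat\beta-\beta$, $v_k=\hat\delta_k-\delta_k$ and $v_0=0$. Feasibility of both $\beta$ and $\hat\beta$ gives $\|\hat\Sigma_0u\|_\infty\le2c_1\rho$.

Expanding the square and using (8), or $v_0=t_0=0$ when $k=0$, we find
$$F_k(u,v_k)-F_k(0,t_k)=D_k-\langle g_k,u\rangle,$$
where
$$D_k:=q_k(u+v_k-t_k)+\mu\|v_k\|_1-\langle g_k,v_k\rangle\ge0.$$
For a good task we have the stronger bound
$$D_k\ge q_k(u+v_k)+\frac\mu2\|v_k\|_1.\tag{9}$$

Compare (5) at the solution with (5) at the feasible point $b=\beta$, $d_k=\delta_k+t_k$. Deleting $\delta_k$ from the penalties changes each of the two values by at most $\mu\bar h$. Hence
$$\sum_k\pi_kD_k\le\Big\langle\sum_k\pi_kg_k,u\Big\rangle+\lambda\big(\|\beta\|_1-\|\beta+u\|_1\big)+2\mu\bar h.$$
The first term on the right is at most $\lambda\|u\|_1/2$. Since $\beta$ is $s$-sparse, $\|\beta\|_1-\|\beta+u\|_1\le2\sqrt s\|u\|_2-\|u\|_1$. Together with (4), this gives
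$$\sum_k\pi_kD_k+\frac\lambda2\|u\|_1\le2c_0r\|u\|_2+2c_0r^2.\tag{10}$$

**Step 3: one good task.** If $\|u\|_2\le r$, we are done. Otherwise the right side of (10) is at most $4c_0r\|u\|_2$. All $D_k$ are nonnegative and the good tasks carry at least half of the weight. Therefore
$$\|u\|_1\le8\sqrt s\|u\|_2,\qquad\text{and}\qquad D_k\le8c_0r\|u\|_2\ \text{ for some good }k.$$
Apply Lemma A.3 to this $k$ with $v=v_k$, and use (9). With $C'=\max\{5L^3,\,8Lc_1/c_0\}$,
$$\|u\|_2^2\le C'\big(D_k+\rho^2\|u\|_1^2\big)\le8C'c_0r\|u\|_2+64C's\rho^2\|u\|_2^2.$$
For $\eta\le1/(128C')$ the last term is at most $\|u\|_2^2/2$. Thus $\|u\|_2\le16C'c_0r$, which proves (3). ∎

## B Proof of Lemmas

We quote two classical inequalities.

*Bernstein's inequality* [13, Corollary 2.8.3]. If $\xi_1,\dots,\xi_n$ are independent and centered with sub-exponential norms at most $A$, then for an absolute constant $c>0$,
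$$\mathbb P\Big(\Big|\frac1n\sum_i\xi_i\Big|\ge t\Big)\le2\exp\big(-cn\min\{t^2/A^2,\ t/A\}\big).$$

*Gaussian concentration* [14, Theorem 5.6]. If $G$ is a standard Gaussian vector and $f$ is $\ell$-Lipschitz, then $\mathbb P(|f(G)-\mathbb Ef(G)|\ge t)\le2\exp(-t^2/(2\ell^2))$.

### B.1 Proof of Lemma A.1

For a unit vector $z$ and a row $x$ of $X_k$, the centered variable $\langle x,z\rangle^2-z^\top\Sigma_kz$ has sub-exponential norm $O(M^2)$. Bernstein's inequality with $t=1/(2M)$ gives $\gamma=\gamma(M)>0$ such that, for each fixed $z\in\mathbb R^p$,
$$(2M)^{-1}\|z\|_2^2\le q_k(z)\le2M\|z\|_2^2\tag{11}$$
fails with probability at most $2e^{-\gamma n_T}$.

Take $\eta\le\gamma/8$ and $m=\lfloor\gamma/(4\rho^2)\rfloor$, so that $m\ge2$ and $1/m\asymp\rho^2$. There are at most $(2p)^m\le e^{\gamma n_T/2}$ averages of $m$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, repetitions allowed. So (11) holds for all of them, including every $e_j$, except with probability $2e^{-\gamma n_T/2}\le2p^{-4}\le1/p$.

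Fix such a design. By homogeneity it suffices to prove (6) for $\|x\|_1=1$. Let $z$ be the average of $m$ independent vectors, each equal to $\operatorname{sign}(x_j)e_j$ with probability $|x_j|$. For every quadratic form $q$,
$$\mathbb E_z\,q(z)=\Big(1-\frac1m\Big)q(x)+\frac1m\sum_j|x_j|q(e_j).$$
Since $q_k(e_j)\asymp1$, this shows $\mathbb E_z\,q_k(z)\asymp\Phi_k(x)$. Likewise $\mathbb E_z\|z\|_2^2\asymp\Phi(x)$. Taking expectations in (11) gives (6). ∎

### B.2 Proof of Lemma A.2

Each $\varphi_k$ is odd and 1-Lipschitz. To see this for the Lasso, let $t,t'$ be solutions for the responses $\varepsilon,\varepsilon'$, with residuals $R,R'$. Monotonicity of the subdifferential of $\|\cdot\|_1$ gives
$$0\le\langle X_k^\top(R-R'),t-t'\rangle=\langle R-R',\varepsilon-\varepsilon'\rangle-\|R-R'\|_2^2.$$
So the residual is unique and 1-Lipschitz. It is odd because $-t$ is a solution for $-\varepsilon$.

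Put $\nu^2=\sum_k\alpha_k^2/n_k$ and $V_j=\sum_k(\alpha_k/n_k)^2\|X_ke_j\|_2^2$. The numbers $b_k=n_T\alpha_k^2/(\nu n_k)^2$ satisfy $\sum_kn_kb_k=n_T$, so they lie in $[0,1]$. By independence and Jensen's inequality,
$$\mathbb E\exp\Big(\frac{n_TV_j}{M^2\nu^2}\Big)=\prod_{k,i}\mathbb E\exp\Big(\frac{b_k(X_k)_{ij}^2}{M^2}\Big)\le\prod_{k,i}2^{b_k}=2^{n_T}.$$
Hence $\mathbb P(V_j>2M^2\nu^2)\le e^{-n_T}\le p^{-2}$, provided $\eta\le1/2$.

Condition on designs with $V_j\le2M^2\nu^2$. The $j$th coordinate of the sum in the lemma is an odd function of the standardized noise, so it has mean zero. By Cauchy–Schwarz its Lipschitz constant is at most $M\sqrt{V_j}\le\sqrt2M^2\nu$. By Gaussian concentration, its absolute value exceeds $3M^2\nu\sqrt{\log p}$ with probability at most $2p^{-2}$. A union bound over $j$ completes the proof. ∎

### B.3 Proof of Lemma A.3

If $\|v\|_1>\|u\|_1$, replacing $v$ by $-u$ decreases the right side of (7). We may therefore assume $\|v\|_1\le\|u\|_1$, so that $\|u+v\|_1\le2\|u\|_1$. Then
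$$
\begin{aligned}
\|u\|_2^2&\le Lq_0(u)+L\rho^2\|u\|_1^2,\\
q_0(u)&\le q_0(u+v)-2\langle\hat\Sigma_0u,v\rangle\le q_0(u+v)+4c_1\rho\|v\|_1,\\
q_0(u+v)&\le L^2\Phi_k(u+v)\le L^2q_k(u+v)+4L^2\rho^2\|u\|_1^2.
\end{aligned}
$$
The first and third lines use (6). The second uses $q_0(v)\ge0$ and Hölder's inequality. Combining them, with $L\ge1$, gives (7). ∎

## C Additional Theoretical Results

### C.1 Comparison with the Existing Proof

| Step | Proof in [1] | Proof above |
|---|---|---|
| Design bounds | Quoted | Proved from Bernstein's inequality |
| Curvature | Joint in $K+1$ vectors | One task |
| Remainders | Three sums, containing every $\lVert v_k\rVert_1^2$ | The single term $\rho^2\lVert u\rVert_1^2$ |
| Absorbing them | Two tolerance sequences, three cases | $s\rho^2\le\eta$ |
| Tasks that must be good | All | The target and half of the weight |
| Further hypotheses | $K\bar h\rho=o(1)$; nonzero $w_k\ge\underline w$ | None |

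The vectors $t_k$ serve only to allow unrestricted $K$. On the event that all tasks are good, which is the kind of event used in [1], they vanish and Step 2 is the ordinary Lasso basic inequality.

### C.2 The Feature-wise Estimator

The other method of [1], *F-AdaTrans*, is a weighted Lasso. Its oracle properties reduce to the standard primal–dual argument [15, 16], which we record in stacked form without claiming novelty.

Write the model as $y=Z\theta+\varepsilon$, where $\theta=(\beta,\delta_1,\dots,\delta_K)$ has $\bar p=(K+1)p$ coordinates. The method minimizes
$$N^{-1}\|y-Z\vartheta\|_2^2+\sum_i\omega_i|\vartheta_i|,$$
where the penalties $\omega_i\ge0$ may depend on the data. Let $m_i=N$ for a coordinate of $\beta$ and $m_i=n_S$ otherwise, and set $\tau_i=6M^2\sqrt{m_i\log\bar p}/N$.

**Proposition C.1.** *Let Assumptions 2.1 and 2.2 hold, let $n_S\ge2\log\bar p$, and fix $T\supseteq\operatorname{supp}\theta$. With probability at least $1-3/\bar p$, the following holds for all $\omega$. Suppose $Z_T$ has full column rank. Let $\tilde\theta$ be the minimizer among vectors supported on $T$, and let $\zeta=2N^{-1}Z_T^\top(y-Z\tilde\theta)$. If*
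$$\omega_i>\tau_i+|Z_i^\top Z_T(Z_T^\top Z_T)^{-1}\zeta|\qquad\text{for all }i\notin T,\tag{12}$$
*then $\tilde\theta$ is the unique global minimizer.*

*Proof.* Let $H$ project onto the column space of $Z_T$. As in B.2, $\|Z_i\|_2^2\le2M^2m_i$ except with probability $e^{-m_i}\le\bar p^{-2}$. Given such a design, the Gaussian tail bound gives $2N^{-1}|Z_i^\top(I-H)\varepsilon|\le\tau_i$ except with probability $2\bar p^{-2}$. Take a union bound over $i$.

Since $\theta$ is supported on $T$,
$$y-Z\tilde\theta=(I-H)\varepsilon+\tfrac N2Z_T(Z_T^\top Z_T)^{-1}\zeta.$$
By (12), $G_i=2N^{-1}Z_i^\top(y-Z\tilde\theta)$ satisfies $|G_i|<\omega_i$ for $i\notin T$. By convexity and optimality on $T$, the objective at any $\vartheta$ exceeds its value at $\tilde\theta$ by at least $\sum_{i\notin T}(\omega_i-|G_i|)|\vartheta_i|$. So every minimizer is supported on $T$, where the objective is strictly convex. ∎

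If $T=\operatorname{supp}\theta$ and $\omega$ vanishes on $T$, then $\zeta=0$ and $\tilde\theta$ is the oracle least squares estimator. This is the situation of Theorems 3.1 and 3.4(2) of [1], whose thresholds have the order of $\tau_i$ when $\log K=O(\log p)$.

Adding the non-detectable features to $T$ gives the analogue of their Theorem 3.4(1), with (12) as the incoherence condition. We do not claim that statement literally. It puts unit weights on the non-detectable features, whereas $\tilde\theta$ keeps the weights computed by the algorithm, which need not equal one.
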